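\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\enc}{enc}
\newcommand{\srank}{\rank_{\pm}}

\newcommand{\problem}[3]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}#1\par
\emph{Given:} #2\par \emph{Question:} #3\end{minipage}}\par\medskip}

\title{On the Approximability of Low-Rank Matrix Signing\\ and the Square Root Rank}
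\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a nonnegative $n\times n$ matrix $M$, low-rank matrix signing (LRMS) asks for signs for the entries of $M$ that make its rank as small as possible. The optimum $r$ is the signless rank of $M$, and it is also the square root rank of the entrywise square $M^{\circ 2}$. The known NP-hardness proofs separate full rank from full rank minus one. We ask how much extra rank is needed to make the problem easy. We first show that it is NP-hard to approximate $r$ within a factor $n^{1/4-\eps}$, and to find a signing of rank $r^{3/2-\eps}$. We then determine the threshold for matrices with $M^{\circ 2}$ nonsingular, assuming that the closest vector problem is hard to approximate within every polynomial factor. Such matrices always satisfy $\sqrt n\le r\le n$, and we show that $r\le n^{1/2+\eps}$ cannot be distinguished from $r>n^{1-\eps}$ in polynomial time. The algorithm that flips no sign at all therefore has an essentially optimal guarantee on them. Finally, we settle the open question of NP-hardness for binary matrices: signings of nullity one or two are found by linear algebra modulo $2$, whereas finding a signing of nullity three is NP-hard, even when nullity $n^{1-\eps}$ is attainable.
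\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix of large rank can often be written as an entrywise function of a matrix of small rank. Nonlinear matrix decompositions exploit this to compress data beyond what the singular value decomposition allows~\cite{Saul22,AGV25}. For a nonnegative matrix $X$, two basic examples are the modulus model $X=|WH|$ and the square model $X=(WH)^{\circ2}$. The smallest inner dimension in the square model is the \emph{square root rank} of $X$. It is the minimum size of a positive semidefinite factorization with factors of rank at most one, and so it is a source of compact semidefinite descriptions of polytopes~\cite{FGPRT15,LW14}. The savings can be large: the $n\times n$ matrix of inner products modulo~$2$ has rank $n-1$, but square root rank $\cO(\sqrt n)$~\cite{LWW17}.

Both models are cases of exact entrywise power matrix factorization (\textsc{ExactEPMF}), $X=|WH|^{\circ p}$, studied by Gillis, Saha, Sicilia and Vandaele~\cite{GSSV26}. The moduli $M=X^{\circ1/p}$ of the entries of $WH$ are prescribed, so only their signs have to be found. This is the \emph{low-rank matrix signing} (LRMS) problem. We call a real matrix $Y$ with $|Y|=M$ a \emph{signing} of $M$. The \emph{signless rank}~\cite{GG21} of $M$ is
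\[
\srank(M)=\min\{\rank(Y): |Y|=M\}.
\]

Computing the signless rank is weakly NP-hard by a reduction of Fawzi et al.~\cite{FGPRT15} from \textsc{Partition}; see~\cite{CCCK16} for symmetric signings. In~\cite{GSSV26}, LRMS is shown to be polynomial for each fixed rank, and NP-hard for matrices with entries in $\{0,1,2,5\}$ when the rank is part of the input. The case of binary matrices is left open there. In all these reductions, the hard question is whether the rank can be lowered \emph{by one}. They are thus compatible with an algorithm that always comes within one percent of the optimum, which would be entirely satisfactory for compression. Approximation has been studied for other rank minimization problems, such as finding a low-rank matrix in a linear space over a finite field~\cite{GRT26}. We are not aware of any such study for LRMS.

\subsection{Contribution of the paper}

We consider the following question.
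\begin{quote}
\emph{If a matrix has a signing of rank $r$, how much extra rank must be allowed before a signing can be found in polynomial time?}
\end{quote}
There is a simple benchmark. If $M$ is $n\times n$ and $M^{\circ2}$ is nonsingular, as it is for almost all $M$, then $M$ itself has rank at most $\min(r^2,\sqrt n\,r)$; see Lemma~\ref{lem:upper}. Our first two results say that little can be gained over this benchmark.

\begin{enumerate}
\item It is NP-hard to approximate $r$ within a factor $n^{1/4-\eps}$, and to find a signing of rank at most $r^{3/2-\eps}$ (Corollary~\ref{cor:np}). The reduction is deterministic and does not use probabilistically checkable proofs.

\item Distinguishing $r\le n^{1/2+\eps}$ from $r>n^{1-\eps}$ is at least as hard as approximating the closest vector problem within some polynomial factor (Theorem~\ref{thm:cvp}). Under a standard lattice assumption, the factor $\sqrt n$ and the rank $r^2$ of the benchmark therefore have optimal exponents (Corollary~\ref{cor:cvp}).
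\end{enumerate}
Both results hold with $M^{\circ2}$ nonsingular, and they carry over to the square root rank and to \textsc{ExactEPMF} for every $p$. The matrices involved have integer entries with polynomially many bits.

Our third result concerns binary matrices, for which we measure a signing by its nullity, that is, by the number of dimensions it saves. We show that the rank modulo~$2$ decides whether one or two dimensions can be saved (Theorem~\ref{thm:parity}). Saving a third is NP-hard, even if $n^{1-\eps}$ dimensions can be saved (Theorem~\ref{thm:binary}). In particular, LRMS is NP-complete for binary matrices, which answers the question of~\cite{GSSV26}. The bounds are collected in Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & Minimum rank, $M^{\circ2}$ nonsingular & Maximum nullity $\nu$, $M$ binary\\
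\hline
Polynomial time & factor $n^{1/2}$ (Section~\ref{sec:upper}) & nullity $\min(\nu,2)$ (Section~\ref{sec:parity})\\
\hline
NP-hard & factor $n^{1/4-\eps}$ (Section~\ref{sec:np}) & nullity $3$, even if $\nu\ge n^{1-\eps}$ (Section~\ref{sec:three})\\
\hline
Lattice-hard & factor $n^{1/2-\eps}$ (Section~\ref{sec:cvpred}) & \\
\end{tabular}
\caption{Approximability of LRMS.}
\label{tab:results}
\end{table}

\subsection{Proof overview}

\paragraph{The gadget.}
The parallel classes of an affine plane with $n$ points give binary matrices $P_1,\dots,P_d$ of rank $\sqrt n$ whose supports overlap only on the diagonal. For signs $\sigma_\ell$ and numbers $a_\ell$, the matrix $\sum_\ell\sigma_\ell a_\ell P_\ell$ has rank at most $d\sqrt n$. The moduli of its off-diagonal entries do not depend on $\sigma$, while every diagonal entry equals $\sum_\ell\sigma_\ell a_\ell$. Prescribing the diagonal thus encodes an instance of \textsc{Partition}, and a wrong choice of $\sigma$ leaves an error of rank $n$. The difficulty is that a signing may choose the sign of each entry separately, and may spend a polynomial factor of extra rank in doing so.

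\paragraph{NP-hardness.}
We perturb each $P_\ell$ so that, in any signing of small rank, the signs on the support of $P_\ell$ almost commute with a diagonal matrix of powers of an indeterminate. We show that these signs can then be completed to a matrix of small rank by filling in the diagonal. Gerzon's argument for equiangular lines forces most of the filled-in values to be $\pm1$, as long as the rank is well below $n^{3/4}$. At a typical diagonal position, the $d$ values solve the \textsc{Partition} instance.

\paragraph{Lattice-hardness.}
Above rank $n^{3/4}$ the filled-in values need not be signs. A pigeonhole argument still extracts \emph{odd integers of size at most $\sqrt n$} from any signing whose rank is noticeably below $n$. It is then enough to start from a problem whose no-instances have no small integer solution, and the gap version of the closest vector problem has this property.

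\paragraph{Binary matrices.}
Two kernel vectors modulo $2$ can always be lifted to the kernel of a signing. With three independent kernel vectors we can enforce the non-Fano configuration, which lets us multiply by $2$ and then simulate \textsc{1-in-3SAT}. A Reed--Solomon code ensures that every kernel of dimension three activates one copy of this gadget.

\subsection{Outline and notation of the paper}

Section~\ref{sec:np} contains the NP-hardness of approximation. Section~\ref{sec:lattice} establishes the threshold $\sqrt n$ and states the consequences for \textsc{ExactEPMF}. Binary matrices are treated in Section~\ref{sec:binary}, and Section~\ref{sec:concl} lists what remains open. Two auxiliary constructions are deferred to the appendix.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The submatrix of $A$ with rows in $I$ and columns in $J$ is $A(I,J)$, and a colon stands for all indices. The symbols $|A|$, $A\circ B$ and $A^{\circ p}$ denote entrywise operations. The identity matrix is $I_n$, the all-ones matrix of the appropriate size is $\one$, and $\|\cdot\|$ is the Euclidean norm. Inputs are nonnegative integer matrices written in binary notation.

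We use two standard facts. First, the identity $(w^\top h)^2=\langle ww^\top,hh^\top\rangle$ gives
\begin{equation}\label{eq:square}
\rank(Y^{\circ2})\le\binom{\rank(Y)+1}{2}
\end{equation}
for every real matrix $Y$; see, e.g.,~\cite{FGPRT15,GG21}. Second, for an integer $\tau\ge2$ and integers $c_i$,
\begin{equation}\label{eq:digits}
\sum_{i\ge0} c_i\tau^i=0\ \text{ and }\ |c_i|<\tau\text{ for all }i\quad\Longrightarrow\quad c_i=0\text{ for all }i,
\end{equation}
because the first nonzero $c_i$ would have to be divisible by $\tau$.

\section{NP-hardness of approximating LRMS}\label{sec:np}

We describe the gadget in Section~\ref{sec:gadget}, prove two lemmas on diagonal completion in Section~\ref{sec:completion}, and give the reduction in Section~\ref{sec:partition}.

\subsection{Low-rank matrices that overlap only on the diagonal}\label{sec:gadget}

Let $N$ be a prime and $n=N^2$. Identify $[n]$ with the plane $\F_N^2$ in any way. For $\ell\in[N]$, an \emph{$\ell$-line} is a set $\{(x,\ell x+b):x\in\F_N\}$ with $b\in\F_N$. The $\ell$-lines partition $[n]$ into $N$ sets of size $N$. Define $P_\ell\in\{0,1\}^{n\times n}$ by $P_\ell(i,j)=1$ if $i$ and $j$ lie on the same $\ell$-line.

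Up to a simultaneous permutation of rows and columns, $P_\ell$ is block diagonal with $N$ all-ones blocks. In particular, it is positive semidefinite. Since two distinct points lie on at most one line,
\begin{equation}\label{eq:plane}
\rank(P_\ell)=N,\qquad P_\ell\circ P_{\ell'}=I_n\quad\text{for }\ell\ne\ell'.
\end{equation}
These are the usual low-rank approximations of the identity obtained by hashing; compare~\cite{AW17}.

\subsection{Completing the diagonal of a sign matrix}\label{sec:completion}

The first lemma says that a matrix which almost commutes with a suitable diagonal matrix is almost diagonal, where ``almost'' is measured by the rank. Kazhdan and Polishchuk~\cite[Lemma~2.1]{KP21} prove a statement of this type for general group actions, with a bound that is superexponential in the rank. We need a linear bound, which we obtain for a one-parameter group by looking at lowest-order terms.

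\begin{lemma}\label{lem:commutator}
Let $A\in\R^{N\times N}$ and $D=\diag(t^{\kappa_1},\dots,t^{\kappa_N})$, where $t$ is an indeterminate and $0\le\kappa_1<\dots<\kappa_N$ are integers. Let $g$ be the rank of $DA-AD$ over $\R(t)$. Then there are a set $G\subseteq[N]$ and a real diagonal matrix $\Delta$ such that
\[
|G|\ge N-g\qquad\text{and}\qquad\rank\big((A+\Delta)(G,:)\big)\le g.
\]
\end{lemma}

\begin{proof}
Consider the real vector space
\[
Z=\{x(0):x\in\R[t]^N,\ (DA-AD)x=0\}.
\]
We claim that $\dim Z\ge N-g$. Choose a basis $x^{(1)},\dots,x^{(N-g)}$ of the kernel of $DA-AD$ over $\R(t)$ that consists of polynomial vectors and has the smallest sum of degrees. Suppose that $\sum_j c_jx^{(j)}(0)=0$ for real numbers $c_j$ that are not all zero. Among the $x^{(j)}$ with $c_j\ne0$, replace one of largest degree by $t^{-1}\sum_jc_jx^{(j)}$. This gives a polynomial basis with a smaller sum of degrees, a contradiction. The claim follows.

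For $y\in\R^N$ and $i\in[N]$, put $\varphi_i(y)=\big(y_i,(A^\top y)_i\big)\in\R^2$. Define
\[
E_i=\{y\in\R^N:\varphi_j(y)=0\text{ for all }j<i\},\qquad \Phi_i=\varphi_i(E_i)\subseteq\R^2 .
\]
We have $E_1=\R^N$, $E_{N+1}=\{0\}$ and $\dim\Phi_i=\dim E_i-\dim E_{i+1}$. Hence $\sum_i\dim\Phi_i=N$.

Let $y\in E_i$, and let $x\in\R[t]^N$ be in the kernel of $DA-AD$. Then
\[
0=y^\top(DA-AD)x=\sum_{j\ge i}t^{\kappa_j}\big(y_j(Ax)_j-(A^\top y)_jx_j\big).
\]
Dividing by $t^{\kappa_i}$ and setting $t=0$ gives
\begin{equation}\label{eq:leading}
\alpha\,(Az)_i=\beta\,z_i\qquad\text{for all }(\alpha,\beta)\in\Phi_i\text{ and }z\in Z.
\end{equation}

Let $G$ be the set of indices $i$ for which $\Phi_i$ contains a vector $(1,\beta_i)$, and let $G'$ be the set of those for which $\Phi_i$ contains $(0,1)$. The dimension of $\Phi_i$ is the number of sets among $G$ and $G'$ that contain $i$. Thus $|G|+|G'|=N$. By~\eqref{eq:leading}, every $z\in Z$ vanishes on $G'$, so $|G'|\le g$ and $|G|\ge N-g$.

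Set $\Delta(i,i)=-\beta_i$ for $i\in G$, and $\Delta(i,i)=0$ otherwise. By~\eqref{eq:leading}, the kernel of $(A+\Delta)(G,:)$ contains $Z$, so this matrix has rank at most $g$.
\end{proof}

For a sign matrix, most entries of $\Delta$ are themselves signs. The argument is the one behind Gerzon's bound on the number of equiangular lines~\cite{LS73}.

\begin{lemma}\label{lem:signs}
In Lemma~\ref{lem:commutator}, suppose that $N\ge2$ and that $A$ has zero diagonal and off-diagonal entries $\pm1$. Then there are a set $G\subseteq[N]$ and a diagonal matrix $\Delta$ with diagonal entries $\pm1$ such that
\[
|G|\ge N-2g\sqrt N\qquad\text{and}\qquad\rank\big((A+\Delta)(G,G)\big)\le g.
\]
\end{lemma}

\begin{proof}
We have $g\ge1$ because $A$ is not diagonal. Let $G_0$ and $\Delta$ be given by Lemma~\ref{lem:commutator}, and let $Q=(A+\Delta)(G_0,G_0)$. The matrix $Q^{\circ2}-\one$ is diagonal with entries $\Delta(i,i)^2-1$. By~\eqref{eq:square}, its rank is at most $\binom{g+1}2+1$. Hence the set $G=\{i\in G_0:\Delta(i,i)=\pm1\}$ satisfies
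\[
N-|G|\le g+\binom{g+1}2+1\le3g^2 .
\]
Since also $N-|G|\le N$, we get $N-|G|\le\sqrt{3g^2N}\le2g\sqrt N$. Finally, reset $\Delta(i,i)=1$ for $i\notin G$.
\end{proof}

\subsection{Reduction from Partition}\label{sec:partition}

We start from the following NP-complete problem~\cite{GJ79}.

\problem{\textsc{Partition.}}{positive integers $a_1,\dots,a_d$.}{is $\sum_{\ell=1}^d\sigma_\ell a_\ell=0$ for some $\sigma\in\{\pm1\}^d$?}

\paragraph{The reduction.}
Let $N\ge d+2$ be a prime and $n=N^2$. With two indeterminates $t$ and $v$, define
\[
C(t)=\big(t^i-t^j\big)_{i,j\in[n]},\qquad
\lambda_\ell(v)=\prod_{j\in[d]\setminus\{\ell\}}(v-j)\quad\text{for }\ell=0,1,\dots,d,
\]
and
\begin{equation}\label{eq:F}
F(t,v)=\lambda_0(v)\,(P_{d+1}+P_{d+2})+\sum_{\ell=1}^d(P_\ell-I_n)\circ\big(a_\ell\one+\lambda_\ell(v)\,C(t)\big).
\end{equation}
By~\eqref{eq:plane}, the $d+1$ terms have disjoint supports. The first term only serves to make the entrywise square nonsingular. The instance of LRMS is
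\begin{equation}\label{eq:Mpartition}
M=|F_\star|,\quad\text{where}\quad F_\star=F\big(\tau,\tau^{2n^2+1}\big),\quad \tau=(nh^2)^n+1,\quad h=\max_\ell a_\ell+2(d+1)!\,.
\end{equation}
It is computable in time polynomial in $N$ and in the size of the \textsc{Partition} instance. The evaluation point is a Kronecker substitution, and it behaves like a generic point for all signings at once.

\begin{lemma}\label{lem:generic}
For every $S\in\{\pm1\}^{n\times n}$, the rank of $S\circ F_\star$ equals the rank of $S\circ F$ over $\R(t,v)$. Moreover, $M^{\circ2}$ is nonsingular.
\end{lemma}

\begin{proof}
Each entry of $F$ is an integer polynomial of degree at most $n$ in $t$, and the absolute values of its coefficients add up to at most $h$. Let $f$ be a minor of $S\circ F$, or the determinant of $F^{\circ2}$. Then $f$ has degree at most $2n^2$ in $t$, and its coefficients are at most $n!\,h^{2n}<\tau$ in absolute value. The substitution in~\eqref{eq:Mpartition} maps distinct monomials of $f$ to distinct powers of $\tau$. By~\eqref{eq:digits}, it maps $f$ to zero only if $f=0$. This proves the first statement.

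For the second, it remains to see that $\det(F^{\circ2})\ne0$. The polynomial $\lambda_0$ is monic of degree $d$, and the other $\lambda_\ell$ have degree $d-1$. The coefficient of $v^{2dn}$ in $\det(F^{\circ2})$ is therefore the determinant of $(P_{d+1}+P_{d+2})^{\circ2}=2I_n+P_{d+1}+P_{d+2}$, which is positive definite.
\end{proof}

\begin{theorem}\label{thm:np}
Let $M$ be the matrix in~\eqref{eq:Mpartition}. If $(a_1,\dots,a_d)$ is a yes-instance of \textsc{Partition}, then $\srank(M)\le4dN$. Otherwise, $\srank(M)\ge N^{3/2}/(7d)$.
\end{theorem}

\begin{proof}
\textbf{Yes-instances.}
Let $\sum_\ell\sigma_\ell a_\ell=0$. Let $Y$ be the value at $(t,v)=(\tau,\tau^{2n^2+1})$ of
\begin{equation}\label{eq:yes}
\lambda_0(v)\,(P_{d+1}+P_{d+2})+\sum_{\ell=1}^d\sigma_\ell P_\ell\circ\big(a_\ell\one+\lambda_\ell(v)\,C(t)\big).
\end{equation}
Off the diagonal, $Y$ agrees with $F_\star$ up to signs. On the diagonal, the sum over $\ell$ contributes $\sum_\ell\sigma_\ell a_\ell=0$, so $Y$ agrees with $F_\star$. Hence $|Y|=M$. The matrix $a_\ell\one+\lambda_\ell C$ has entries $(a_\ell+\lambda_\ell t^i)-\lambda_\ell t^j$, so its rank is at most $2$. Therefore $\rank(Y)\le2N+2dN\le4dN$.

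\medskip\noindent
\textbf{No-instances.}
Every signing of $M$ has the form $S\circ F_\star$ for a sign matrix $S$. Fix $S$, and let $R=\rank(S\circ F_\star)$. Put
\[
A_\ell=S\circ(P_\ell-I_n)\quad\text{for }\ell\in[d],\qquad A_0=\sum_{\ell=1}^da_\ell A_\ell,\qquad D=\diag(t,t^2,\dots,t^n).
\]

\medskip\noindent
\textbf{Step 1: separating the directions.}
By Lemma~\ref{lem:generic}, $S\circ F$ has rank $R$, and its specializations have rank at most $R$. For $\ell\in[d]$ we have $\lambda_\ell(\ell)\neq0$, and $\lambda_{j}(\ell)=0$ for all $j\in\{0,\dots,d\}\setminus\{\ell\}$. Since $C(1)=0$, it follows that
\[
S\circ F(1,1)=A_0,\qquad S\circ F(t,\ell)=A_0+\lambda_\ell(\ell)\,(DA_\ell-A_\ell D).
\]
Thus $\rank(A_0)\le R$, and $DA_\ell-A_\ell D$ has rank at most $2R$ over $\R(t)$.

\medskip\noindent
\textbf{Step 2: completing the diagonals.}
Fix $\ell\in[d]$. The matrices $A_\ell$ and $DA_\ell-A_\ell D$ are block diagonal, with one block for each $\ell$-line $L$. Let $g_L$ be the rank of the block of $DA_\ell-A_\ell D$ indexed by $L$, so that $\sum_Lg_L\le2R$. Apply Lemma~\ref{lem:signs} to every block $A_\ell(L,L)$ and assemble the results. We obtain a set $G_\ell\subseteq[n]$ and a diagonal matrix $\Delta_\ell$ with diagonal entries $\pm1$ such that
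\[
n-|G_\ell|\le\sum_L2g_L\sqrt N\le4R\sqrt N,\qquad
\rank\big((A_\ell+\Delta_\ell)(G_\ell,G_\ell)\big)\le\sum_Lg_L\le2R .
\]

\medskip\noindent
\textbf{Step 3: adding up the diagonals.}
Let $G=\bigcap_{\ell=1}^dG_\ell$, so that $|G|\ge N^2-4dR\sqrt N$. Consider the identity
\[
\sum_{\ell=1}^da_\ell\,\Delta_\ell(G,G)=\sum_{\ell=1}^da_\ell\,(A_\ell+\Delta_\ell)(G,G)-A_0(G,G).
\]
The right-hand side has rank at most $(2d+1)R$. The left-hand side is diagonal, and each diagonal entry is a signed sum of $a_1,\dots,a_d$. For a no-instance all these sums are nonzero, so the left-hand side has rank $|G|$. We conclude that
\[
N^2\le4dR\sqrt N+(2d+1)R\le7dR\sqrt N.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:np}
Let $0<\eps<1/4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\srank(M)$ within a factor $n^{1/4-\eps}$, or finds a signing of rank at most $\srank(M)^{3/2-\eps}$, for all $n\times n$ matrices $M$ with $M^{\circ2}$ nonsingular.
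\end{corollary}

\begin{proof}
Take the smallest prime $N$ with $N^\eps>56d^3$. It is polynomial in $d$ by Bertrand's postulate. For $r\le4dN$, both $n^{1/4-\eps}r$ and $r^{3/2-\eps}$ are at most $8d^2N^{3/2-\eps}<N^{3/2}/(7d)$. By Theorem~\ref{thm:np}, either algorithm would decide \textsc{Partition}.
\end{proof}

\paragraph{Discussion.}
The exponent $3/2$ cannot be improved for this construction. Suppose that $\sum_\ell\delta_\ell a_\ell=0$ for odd integers with $|\delta_\ell|\le K\le\sqrt N$. This holds, for example, for the no-instance $a=(1,3)$ with $K=3$. Take a prime $q$ with $\sqrt N\le q=\cO(\sqrt N)$, and let $P'_1,P'_2,\dots$ be the matrices of Section~\ref{sec:gadget} for the plane $\F_q^2$. For $j\le K$, the matrices $\pm\big(\one-2(P'_1+\dots+P'_j)\big)$ have off-diagonal entries $\pm1$, diagonal entries $\pm(1-2j)$, and rank $\cO(K\sqrt N)$. In~\eqref{eq:yes}, replace each block of $\sigma_\ell P_\ell$ by an $N\times N$ principal submatrix of such a matrix with diagonal $\delta_\ell$. The result is a signing of $M$ of rank $\cO(dKN^{3/2})$. To go further, we need no-instances without small odd relations.

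\section{The approximation threshold under a lattice assumption}\label{sec:lattice}

We record the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:relations} shows that the absence of small odd relations forces almost full rank, and Section~\ref{sec:cvpred} derives the matching hardness result. Section~\ref{sec:epmf} translates the results to \textsc{ExactEPMF}.

\subsection{The algorithm that flips no sign}\label{sec:upper}

\begin{lemma}\label{lem:upper}
Let $M$ be a nonnegative matrix with $n$ columns, and let $r=\srank(M)$. If $M^{\circ2}$ is nonsingular, or if $M$ is binary, then $\rank(M)\le\min(r^2,\sqrt n\,r)$. In the first case, $r\ge\sqrt n$.
\end{lemma}

\begin{proof}
In both cases $\rank(M)\le\rank(M^{\circ2})$. Applying~\eqref{eq:square} to an optimal signing gives $\rank(M^{\circ2})\le r^2$. Finally, $\min(r^2,n)\le\sqrt n\,r$.
\end{proof}

\subsection{A lower bound from integer relations}\label{sec:relations}

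Lee and Wei~\cite{LW14} bound the square root rank from below when the diagonal entries are square roots that lie outside the field generated by the other entries. Part~(ii) of the next lemma is a quantitative counterpart for integer matrices, where the diagonal entry is only assumed not to be a \emph{small} odd combination of the others. Its proof uses the pigeonhole argument of Siegel's lemma.

\begin{lemma}\label{lem:relations}
Let $N\ge d$ be a prime, $n=N^2$, $h\ge1$, and let $a_0,\dots,a_d\in\{0,1,\dots,h\}$. Define
\begin{equation}\label{eq:Mlattice}
M=a_0I_n+\sum_{\ell=1}^da_\ell(P_\ell-I_n).
\end{equation}
\begin{enumerate}
\item[(i)] If $a_0=\sum_{\ell=1}^d\sigma_\ell a_\ell$ for some $\sigma\in\{\pm1\}^d$, then $\srank(M)\le dN$.
\item[(ii)] If $a_0\ne\sum_{\ell=1}^d\delta_\ell a_\ell$ for all odd integers $\delta_\ell$ with $|\delta_\ell|<N$, then
\[
\srank(M)\ge\frac{n-dN}{\log_2(2nh+1)} .
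\]
\item[(iii)] If $a_0^2>\sum_{\ell=1}^da_\ell^2$, then $M^{\circ2}$ is positive definite.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the matrix $\sum_\ell\sigma_\ell a_\ell P_\ell$ is a signing of $M$ by~\eqref{eq:plane}. For (iii), note that
\[
M^{\circ2}=\Big(a_0^2-\sum_{\ell=1}^da_\ell^2\Big)I_n+\sum_{\ell=1}^da_\ell^2P_\ell .
\]

For (ii), suppose that a signing $Y=S\circ M$ has rank $R$ with $(2nh+1)^R\,2^{dN}<2^n$. Let $J$ index $R$ columns that span the column space of $Y$. To each set $T\subseteq[n]$ attach the integer vector $\sum_{i\in T}Y(i,J)$, together with the parity of $|T\cap L|$ for every $\ell$-line $L$ and every $\ell\in[d]$. These data take at most $(2nh+1)^R\,2^{dN}$ values, so they coincide for two different sets.

Let $x\in\{0,\pm1\}^n$ be the difference of the indicator vectors of these two sets. Then $x\ne0$ and $x^\top Y=0$, and the support of $x$ meets each of the $dN$ lines in an even number of points. Choose $j$ with $x_j\ne0$, and let $L_\ell$ be the $\ell$-line through $j$. Multiplying the equation $x^\top Y(:,j)=0$ by $x_jS(j,j)$ gives
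\[
a_0=\sum_{\ell=1}^d\delta_\ell a_\ell,\qquad\text{where}\quad
\delta_\ell=-x_jS(j,j)\sum_{i\in L_\ell\setminus\{j\}}x_iS(i,j).
\]
Each $\delta_\ell$ is a sum of an odd number of signs, and this number is less than $N$. This contradicts the hypothesis.
\end{proof}

\subsection{Reduction from the closest vector problem}\label{sec:cvpred}

For a constant $c$, consider the following promise problem.

\problem{\textsc{GapCVP}$_c$.}{a nonsingular matrix $B\in\Z^{k\times k}$, a vector $y\in\Z^k$ and a positive rational number $\rho$.}{is $\dist(y,B\Z^k)\le\rho$ (yes-instance), or is $\dist(y,B\Z^k)>k^c\rho$ (no-instance)?}

\begin{assumption}\label{ass:cvp}
There is no constant $c$ for which \textsc{GapCVP}$_c$ can be solved in polynomial time.
\end{assumption}

By~\cite{GMSS99}, the assumption follows from the conjecture that the shortest vector problem is hard to approximate within every polynomial factor, a standard hypothesis in lattice-based cryptography~\cite{Reg09}. It is not known to follow from $\mathrm P\ne\mathrm{NP}$; indeed, \textsc{GapCVP}$_c$ lies in coNP for $c>1/2$~\cite{AR05}. The next theorem does not depend on the assumption.

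\begin{theorem}\label{thm:cvp}
Let $0<\eps<1/4$ and $c=\lceil3/\eps\rceil$. Suppose that a polynomial-time algorithm distinguishes
\[
\srank(M)\le n^{1/2+\eps}\qquad\text{from}\qquad\srank(M)>n^{1-\eps}
\]
for symmetric $n\times n$ matrices $M$ with $M^{\circ2}$ positive definite. Then \textsc{GapCVP}$_{c+5}$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $(B,y,\rho)$ be an instance of dimension $k$. The closest vector problem is polynomial in fixed dimension~\cite{Kan87}, so we may assume that $k$ is large in terms of $\eps$.

\medskip\noindent
\textbf{The reduction.}
Apply Lemma~\ref{lem:lattice} from the appendix. Either it shows that we do not have a yes-instance, and we are done, or it returns $w_0,\dots,w_s\in\Z^k$ with $s\le7k^4$ and with entries at most $b=k2^{k^2}+2$ in absolute value. Choose a prime $N$ with $k^c\le N\le2k^c$. Encode vectors as integers by the linear map
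\[
\enc(w)=\sum_{i=1}^kw(i)\,\tau^{i-1},\qquad\tau=(1+sN)\,b+1 .
\]
Put $u_j=|\enc(w_j)|$ for $j=0,\dots,s$, and $U=1+u_0+N\sum_{j=1}^su_j$. Let $M$ be the matrix~\eqref{eq:Mlattice} with $d=2s+2$ and
\[
a_0=2u_0+2U,\qquad a_{2j-1}=a_{2j}=u_j\quad\text{for }j\in[s],\qquad a_{d-1}=a_d=U .
\]
We have $d\le16k^4\le N/2$ and $n^\eps=N^{2\eps}\ge k^6$. With $h=a_0$, we also have $\log_2(2nh+1)=\cO(k^3)$, where the constant depends on $\eps$. In particular, $M$ is computed in polynomial time. Since $a_0^2\ge4U^2>2U^2+2\sum_{j=1}^su_j^2$, the matrix $M^{\circ2}$ is positive definite by Lemma~\ref{lem:relations}(iii).

\medskip\noindent
\textbf{Yes-instances.}
By Lemma~\ref{lem:lattice}(i), $w_0$ is a combination of $w_1,\dots,w_s$ with coefficients in $\{0,\pm1\}$. Hence $u_0=\sum_{j=1}^sc_ju_j$ for some $c_j\in\{0,\pm1\}$. Write each $2c_j$ as a sum of two signs $\sigma_{2j-1}+\sigma_{2j}$, and take $\sigma_{d-1}=\sigma_d=1$. Then $a_0=\sum_\ell\sigma_\ell a_\ell$, and Lemma~\ref{lem:relations}(i) gives
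\[
\srank(M)\le16k^4\sqrt n\le n^{1/2+\eps}.
\]

\medskip\noindent
\textbf{No-instances.}
Suppose that $a_0=\sum_\ell\delta_\ell a_\ell$ for odd integers with $|\delta_\ell|<N$. For $j\in[s+1]$, the number $c_j=(\delta_{2j-1}+\delta_{2j})/2$ is an integer with $|c_j|<N$, and
\[
u_0-\sum_{j=1}^sc_ju_j=(c_{s+1}-1)\,U .
\]
The left-hand side is smaller than $U$ in absolute value, so both sides vanish. After changing the signs of some $c_j$, we get $\enc\big(w_0-\sum_{j=1}^sc_jw_j\big)=0$. The entries of this vector are smaller than $\tau$ in absolute value, so $w_0=\sum_{j=1}^sc_jw_j$ by~\eqref{eq:digits}. Lemma~\ref{lem:lattice}(ii) then gives
\[
\dist(y,B\Z^k)\le7k^4N\rho\le14k^{c+4}\rho\le k^{c+5}\rho,
\]
which is false for a no-instance. Lemma~\ref{lem:relations}(ii) therefore applies and gives $\srank(M)=\Omega(n/k^3)$. For large $k$, this exceeds $n/k^6\ge n^{1-\eps}$.
\end{proof}

\begin{corollary}\label{cor:cvp}
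Let $0<\eps<1/2$. Under Assumption~\ref{ass:cvp}, no polynomial-time algorithm approximates $\srank(M)$ within a factor $n^{1/2-\eps}$, or finds a signing of rank at most $\srank(M)^{2-\eps}$, for all $n\times n$ matrices $M$ with $M^{\circ2}$ nonsingular. Both exponents in Lemma~\ref{lem:upper} are thus optimal for this class.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cvp} with $\eta=\eps/6$ in place of $\eps$. If $r\le n^{1/2+\eta}$, then both $n^{1/2-\eps}r$ and $r^{2-\eps}$ are at most $n^{1-\eta}$.
\end{proof}

\subsection{Approximability of ExactEPMF}\label{sec:epmf}

For a nonnegative matrix $X$, let $r_p(X)$ be the smallest inner dimension of a factorization $X=|WH|^{\circ p}$. In particular, $r_2$ is the square root rank.

\begin{corollary}\label{cor:epmf}
Fix an integer $p\ge1$ and $0<\eps<1/4$. For $n\times n$ matrices $X$, it is NP-hard to approximate $r_p(X)$ within a factor $n^{1/4-\eps}$. Under Assumption~\ref{ass:cvp}, the factor $n^{1/2-\eps}$ cannot be achieved in polynomial time either. For the square root rank, both statements hold for nonsingular $X$, where the trivial estimate $n$ is within a factor $\sqrt n$.
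\end{corollary}

\begin{proof}
We have $r_p(M^{\circ p})=\srank(M)$, and $M^{\circ p}$ is computable from $M$ in polynomial time. The statements follow from Corollaries~\ref{cor:np} and~\ref{cor:cvp} and from Lemma~\ref{lem:upper}.
\end{proof}

\section{LRMS for binary matrices}\label{sec:binary}

In this section $M\in\{0,1\}^{m\times n}$. By appending zero rows we may assume that $m\ge n$. Let $\nu(M)=n-\srank(M)$ be the largest nullity of a signing, and let $\nu_2(M)$ be the nullity of $M$ over~$\F_2$.

It is convenient to read $M$ as a system of equations in vector unknowns $z_1,\dots,z_n$, one for each column. A row with support $\{j_1,\dots,j_l\}$ is the equation
\[
[z_{j_1},\dots,z_{j_l}]:\qquad \pm z_{j_1}\pm\dots\pm z_{j_l}=0\quad\text{for some choice of signs}.
\]
The signs are chosen separately in each equation. Real vectors $z_1,\dots,z_n$ solve the system if and only if the matrix $Z$ with rows $z_j^\top$ satisfies $YZ=0$ for some signing $Y$ of $M$. Hence \emph{$\nu(M)$ is the largest dimension of the span of a solution}. We allow an unknown $z$ to be repeated in an equation. This is shorthand for using a new unknown $\tilde z$ together with the equation $[\tilde z,z]$.

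\subsection{Nullity one and two}\label{sec:parity}

\begin{theorem}\label{thm:parity}
Every binary matrix satisfies $\min(\nu_2(M),2)\le\nu(M)\le\nu_2(M)$. A signing of nullity at least $\min(\nu(M),2)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Every signing of $M$ is congruent to $M$ modulo $2$, and an odd minor is nonzero. This gives $\nu(M)\le\nu_2(M)$.

For the lower bound, take two vectors $x,y\in\{0,1\}^n$ in the kernel of $M$ over $\F_2$ that span a space of dimension $\min(\nu_2(M),2)$. Put $z_j=(x_j,y_j)\in\Z^2$. These vectors span a real space of at least the same dimension. In the support of any row, $x$ and $y$ both have an even number of ones. The numbers of occurrences of $(1,0)$, $(0,1)$ and $(1,1)$ in the corresponding equation therefore have the same parity. Cancel equal vectors in pairs by giving them opposite signs. Either no nonzero vector remains, or one of each kind remains and we use $(1,0)+(0,1)-(1,1)=0$.
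\end{proof}

Thus the question that is hard in the reductions of~\cite{FGPRT15,GSSV26}, namely whether some signing has a nonzero kernel, is easy for binary matrices.

\subsection{Nullity three}\label{sec:three}

We reduce from the following NP-complete problem~\cite{Sch78,GJ79}.

\problem{\textsc{Monotone 1-in-3SAT.}}{a list $\phi$ of clauses, each consisting of three Boolean variables.}{is there an assignment that makes exactly one variable of every clause true?}

\paragraph{The gadgets.}
The equation $[x,u,u]$ says that $x\in\{0,\pm2u\}$. To exclude $x=0$ we use the non-Fano configuration, in which three points are independent over $\R$ although they are dependent over $\F_2$; see~\cite{Oxl11}. The \emph{doubling gadget} has inputs $u_1,u_2,u_3$, new unknowns $w_1,w_2,w_3,w,x$, and the equations
\[
\begin{gathered}
{}[w_1,u_2,u_3],\quad[w_2,u_1,u_3],\quad[w_3,u_1,u_2],\qquad[w,u_i,w_i]\ \text{ for }i=1,2,3,\\
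{}[x,w_1,w_2,w_3],\qquad[x,u_1,u_1].
\end{gathered}
\]
Its output is $x$. The \emph{test gadget} for $\phi$ also has inputs $u_1,u_2,u_3$. It consists of
\begin{itemize}
\item a doubling gadget on $(u_1,u_2,u_3)$ with output $x$, and one on $(x,u_2,u_3)$ with output $x'$;
\item a new unknown $y_i$ and the equation $[y_i,u_1,u_1]$ for each variable $i$ of $\phi$;
\item the equation $[x',y_i,y_j,y_l]$ for each clause $\{i,j,l\}$.
\end{itemize}

\begin{lemma}\label{lem:test}
If $\phi$ is a yes-instance, then any values of the inputs extend to a solution of the test gadget. If the test gadget has a solution with linearly independent inputs, then $\phi$ is a yes-instance.
\end{lemma}

\begin{proof}
For any inputs, the doubling gadget is solved by $w=u_1+u_2+u_3$, $w_i=w-u_i$ and $x=w_2+w_3-w_1=2u_1$. Hence we can take $x'=4u_1$. Given a valid assignment, set $y_i=0$ for true variables and $y_i=2u_1$ for false ones. Then $x'=y_i+y_j+y_l$ in every clause.

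Conversely, consider a solution with independent inputs. In the first doubling gadget we have $w=\pm u_1\pm u_2\pm u_3$. Negating an unknown preserves all equations, so we may assume that $w=u_1+u_2+u_3$. Now $w_i=\pm w\pm u_i$, and $w_i$ lies in the span of the two inputs other than $u_i$. Thus $w_i=\pm(w-u_i)$. These three vectors are linearly independent, so $x\ne0$, and hence $x=\pm2u_1$. The inputs of the second doubling gadget are then independent, and the same argument gives $x'=\pm4u_1$.

Each $y_i$ lies in $\{0,\pm2u_1\}$. A signed sum of at most three copies of $2u_1$ equals $\pm4u_1$ only if there are exactly two copies. Declaring variable $i$ true when $y_i=0$ therefore gives a valid assignment.
\end{proof}

A single test gadget already proves NP-hardness. Disjoint copies of it would not keep the nullity of no-instances bounded, since each copy contributes two dimensions. We instead connect the copies through an error-correcting code.

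\begin{theorem}\label{thm:binary}
For every $0<\eps<1$, it is NP-hard to distinguish $\nu(M)\ge n^{1-\eps}$ from $\nu(M)\le2$ for binary matrices with $n$ columns. For a fixed integer $c\ge0$, deciding whether a binary matrix satisfies $\srank(M)\le n-c$ is polynomial if $c\le2$ and NP-complete if $c\ge3$.
\end{theorem}

\begin{proof}
\textbf{The reduction.}
Let $|\phi|$ be the number of variables and clauses of $\phi$, and let $k\ge4$ be a power of two. Take the circuit and the list of triples given by Lemma~\ref{lem:circuit} in the appendix. Introduce one unknown for each node of the circuit, including its inputs $z_1,\dots,z_k$. For each gate $g=g'+g''$, add the equation $[g,g',g'']$. On each listed triple, place a test gadget for $\phi$. The resulting binary matrix $M$ has $n=\cO(|\phi|\,k\log^4k)$ columns. For a large enough constant $k_0=k_0(\eps)$, let $k$ be the smallest power of two that is at least $\max(k_0,|\phi|^{2/\eps})$. Then $n\le k^{1+\eps}$, so $k\ge n^{1-\eps}$.

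\medskip\noindent
\textbf{Yes-instances.}
Let $z_1,\dots,z_k$ be a basis of $\R^k$, and evaluate the gates over $\R$. By Lemma~\ref{lem:test}, these values extend to all test gadgets. Hence $\nu(M)\ge k$.

\medskip\noindent
\textbf{No-instances.}
Suppose that a signing $Y$ has nullity at least $3$. Take three vectors from a basis of the lattice $\ker(Y)\cap\Z^n$. They are independent modulo $2$: otherwise half the sum of a nonempty subset of them would be an integer vector in $\ker(Y)$, and hence a lattice vector. Using them as the columns of $Z$, we get a solution with values in $\Z^3$ whose reductions span $\F_2^3$.

Every unknown other than $z_1,\dots,z_k$ is a signed sum of unknowns introduced before it. So the reductions of $z_1,\dots,z_k$ already span $\F_2^3$. Signs disappear modulo $2$, so the reductions of the gate unknowns are the values computed by the circuit over $\F_2$. By Lemma~\ref{lem:circuit}, some listed triple is independent modulo $2$, and hence over $\R$. By Lemma~\ref{lem:test}, $\phi$ is then a yes-instance. Thus $\nu(M)\le2$ for every no-instance.

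\medskip
For fixed $c\ge3$, the same reduction with $k\ge c$ proves NP-hardness, and a signing is a certificate for membership in NP. The case $c\le2$ follows from Theorem~\ref{thm:parity}.
\end{proof}

\paragraph{Discussion.}
Theorem~\ref{thm:parity} approximates $\nu(M)$ within a factor $\max(1,n/2)$, and Theorem~\ref{thm:binary} shows that the exponent of $n$ in this factor cannot be lowered unless $\mathrm P=\mathrm{NP}$. Since $M^{\circ p}=M$ for binary $M$, both theorems apply unchanged to \textsc{ExactEPMF} for every $p$.

\section{Conclusion}\label{sec:concl}

Allowing polynomially more rank does not by itself make LRMS easy. Finding a signing of rank $r^{3/2-\eps}$ is NP-hard when the optimum is $r$ (Corollary~\ref{cor:np}). When $M^{\circ2}$ is nonsingular, rank $r^2$ comes for free, and rank $r^{2-\eps}$ is out of reach under Assumption~\ref{ass:cvp} (Corollary~\ref{cor:cvp}). For binary matrices, the problem changes from polynomial to NP-hard between nullity two and nullity three (Theorems~\ref{thm:parity} and~\ref{thm:binary}).

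Three questions remain open. First, we do not know whether the factor $n^{1/2-\eps}$ is NP-hard; the discussion in Section~\ref{sec:partition} shows that the reduction given there cannot prove it. Second, the upper bound $\sqrt n$ does not cover matrices for which $M^{\circ2}$ has much smaller rank than $M$, and the threshold for unrestricted inputs could be larger. Third, our polynomial gaps for the rank use large entries. For binary matrices, we do not know whether the minimum rank can be approximated within a constant factor.

\appendix
\section{Lemmas on lattices and on linear circuits}\label{sec:appendix}

The first lemma turns a closest vector instance into a vector subset-sum instance whose size depends only on the dimension. It combines basis reduction~\cite{LLL82} with rounding as in~\cite{Bab86}.

\begin{lemma}\label{lem:lattice}
Given $(B,y,\rho)$ of dimension $k$, one can in polynomial time either conclude that $\dist(y,B\Z^k)>\rho$, or compute $w_0,\dots,w_s\in\Z^k$ with $s\le7k^4$ and $\|w_j\|_\infty\le k2^{k^2}+2$ that have the following properties.
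\begin{enumerate}
\item[(i)] If $\dist(y,B\Z^k)\le\rho$, then $w_0=\sum_{j=1}^sc_jw_j$ for some $c_j\in\{0,\pm1\}$.
\item[(ii)] If $w_0=\sum_{j=1}^sc_jw_j$ for integers with $|c_j|\le K$, where $K\ge1$, then $\dist(y,B\Z^k)\le7k^4K\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The algorithm of~\cite{LLL82} finds in polynomial time a basis $b_1,\dots,b_k$ of the lattice with $\prod_i\|b_i\|\le2^{k(k-1)/4}|\det B|$. We take these vectors as the columns of $B$, and put $\Gamma=2^{k^2}$. Cramer's rule and Hadamard's inequality give
\begin{equation}\label{eq:cramer}
|x_i|\,\|b_i\|\le2^{k(k-1)/4}\|Bx\|\le\tfrac12\Gamma\,\|Bx\|\qquad\text{for all }x\in\R^k .
\end{equation}
After subtracting a lattice vector from $y$, we may assume that $y=B\theta$ with $\|\theta\|_\infty\le1/2$.

Suppose that $\|y-Bx\|\le\rho$ for some $x\in\Z^k$. Since $x_i$ is an integer, $|x_i|\le2|x_i-\theta_i|$. Applying~\eqref{eq:cramer} to $x-\theta$ gives
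\begin{equation}\label{eq:coeff}
|x_i|\,\|b_i\|\le\Gamma\rho\qquad\text{for all }i,
\end{equation}
and so $\|y\|\le(k\Gamma+1)\rho$. If the last inequality fails, we conclude that $\dist(y,B\Z^k)>\rho$.

Otherwise, let $g_1,\dots,g_{s'}$ be the vectors $2^jb_i$, with $i\in[k]$ and $j\ge0$ an integer, whose norm lies in $[\rho,\Gamma\rho]$. There are $s'\le k(k^2+1)\le2k^3$ of them. Let $w_0,w_1,\dots,w_{s'}$ be obtained by rounding the entries of $y/\rho,g_1/\rho,\dots,g_{s'}/\rho$ to nearest integers. Append $5k^3$ copies of each standard basis vector of $\Z^k$. The bounds on $s$ and on the entries follow.

For (i), take $x$ as above and expand each $|x_i|$ in binary. By~\eqref{eq:coeff}, this writes $x_ib_i$, up to sign, as a sum of distinct vectors $2^jb_i$ of norm at most $\Gamma\rho$. For each $i$, the terms of norm less than $\rho$ have total norm less than $2\rho$. Dropping them gives $c_j\in\{0,\pm1\}$ with $\|y-\sum_{j=1}^{s'}c_jg_j\|\le(2k+1)\rho$. Therefore
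\[
\Big\|w_0-\sum_{j=1}^{s'}c_jw_j\Big\|_\infty\le2k+1+\frac{s'+1}2\le5k^3 .
\]
This integer vector is a combination of the appended vectors with coefficients in $\{0,\pm1\}$.

For (ii), the appended vectors contribute at most $5k^3K$ to each coordinate, and the rounding errors contribute at most $(1+s'K)/2\le2k^3K$. So the lattice vector $\sum_{j=1}^{s'}c_jg_j$ differs from $y$ by at most $7k^3K\rho$ in each coordinate, and by at most $7k^4K\rho$ in norm.
\end{proof}

The second lemma uses a Reed--Solomon code, encoded by the additive fast Fourier transform~\cite{Can89}. A \emph{circuit} is a sequence of nodes, each of which is an input or a gate computing the sum of two earlier nodes, not necessarily distinct.

\begin{lemma}\label{lem:circuit}
Let $k\ge4$ be a power of two. In time polynomial in $k$, one can construct a circuit with $k$ inputs and $\cO(k\log^4k)$ gates, and a list of $\cO(k\log^3k)$ triples of nodes, with the following property. Whenever the inputs are vectors that span $\F_2^3$, the values of some listed triple form a basis of~$\F_2^3$.
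\end{lemma}

\begin{proof}
Let $q=8k=2^s$, and represent the elements of $\F_q$ by $s$ bits using a basis over $\F_2$. For $\xi\in\F_2^k$, let $f_\xi=\sum_{i=1}^k\xi_iT^{i-1}\in\F_q[T]$. On input $\xi$, the circuit will compute the $s$ bits of $f_\xi(\alpha)$ for every $\alpha\in\F_q$. The list consists of the $q\binom s3$ triples of outputs that belong to the same $\alpha$.

Feed the circuit with vectors $z_1,\dots,z_k$ that span $\F_2^3$. For each of the seven nonzero linear forms $\psi$ on $\F_2^3$, the vector $\xi=(\psi(z_i))_{i\in[k]}$ is nonzero, so $f_\xi$ has fewer than $k$ roots. Since $q>7k$, some $\alpha$ is a root of none of these seven polynomials. By linearity, no nonzero $\psi$ vanishes on all $s$ outputs that belong to $\alpha$. These outputs therefore span $\F_2^3$, and three of them form a basis.

It remains to build the circuit. Fix a chain $V_0\subset V_1\subset\dots\subset V_s=\F_q$ of $\F_2$-subspaces with $\dim V_j=j$. For a coset $U$ of $V_j$, let $m_U=\prod_{\alpha\in U}(T-\alpha)$. The polynomial $m_{V_j}$ is a linear combination of $T,T^2,T^4,\dots,T^{2^j}$, and is thus additive. This follows by induction, because $m_{V_{j+1}}=m_{V_j}^2-m_{V_j}(\alpha)\,m_{V_j}$ for $\alpha\in V_{j+1}\setminus V_j$. Hence $m_U$ differs from $m_{V_j}$ by a constant and has at most $s+2$ terms.

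For $j=s-1,\dots,0$ and each coset $U$ of $V_j$, compute $f_\xi\bmod m_U$ by long division from the remainder for the coset of $V_{j+1}$ that contains $U$. This takes $\cO(s2^j)$ additions and multiplications by constants in $\F_q$, and so $\cO(s^2q)$ such operations in total. The remainders for $j=0$ are the values $f_\xi(\alpha)$. Each operation is $\F_2$-linear and can be carried out with $\cO(s^2)$ gates, where a zero bit is obtained as the sum of an input with itself.
\end{proof}

\end{document}
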